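\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{ass}{Assumption}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\re}{Re}

\title{Estimating piecewise polynomial Poisson intensities from shifted trajectories: the degree of ill-posedness saturates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
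We observe $n$ independent Poisson processes on the circle. Their common intensity is shifted at random in each trajectory, and the shift density is known. Over Besov balls of high regularity this is a deconvolution problem, which gets harder as the shift density gets smoother. We show that for piecewise polynomial intensities the deterioration stops. For bounded step intensities with at most $k\ge4$ jumps, with no lower bound on their spacings or heights, the minimax quadratic risk is of exact order $n^{-1/5}$, provided that the Fourier coefficients of the shift density are $O(j^{-2})$ and that the first $10k$ of them do not vanish. This covers Gaussian shifts, for which no estimator based on the pooled counts does better than $n^{-1/(2k-3)}$. When the jumps occur in the derivative of order $m\ge1$, the exact rate is $n^{-(2m+1)/(6m+4)}$ under analogous conditions. These rates extend to piecewise smooth intensities if the coefficients of the shift density decay polynomially and the pieces are smooth enough. The main tool is a phase retrieval inequality for exponential polynomials that requires no separation of their frequencies.
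\end{abstract}

\section{Introduction}

Counts recorded on different individuals often follow a common pattern, with an origin that varies from one record to the next. Bigot, Gadat, Klein and Marteau \cite{BGKM}, motivated by genomics, studied a Poisson model for such data. They chose wavelet estimators because the pattern may have singularities. In this paper we ask how well a pattern with finitely many singularities can be estimated in their model.

Let $\T=\mathbb R/\Z$, and let $\tau_1,\dots,\tau_n$ be unobserved i.i.d.\ shifts with known density $g$. Given the shifts, $N^1,\dots,N^n$ are independent Poisson processes on $\T$ with intensities $\lambda(\cdot-\tau_1),\dots,\lambda(\cdot-\tau_n)$. The minimax risk over a class $\mathcal F$ of intensities is
$$
\cR_n(\mathcal F)=\inf_{\hat\lambda_n}\sup_{\lambda\in\mathcal F}\E\|\hat\lambda_n-\lambda\|_2^2 ,
$$
where $\hat\lambda_n$ ranges over all measurable functions of $N^1,\dots,N^n$.

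When the Fourier coefficients of $g$ are of order $|j|^{-\nu}$, it is shown in \cite{BGKM} that over Besov balls of regularity $s>2\nu+1$ this risk has the deconvolution rate $n^{-2s/(2s+2\nu+1)}$, up to a logarithm. See \cite{BG} for Gaussian noise. The estimators of \cite{BGKM} use only the pooled counts $\sum_iN^i$. In ordinary deconvolution, the estimation of a jump is studied in \cite{Neumann,GTZ}, and the parameters of a fixed step function are estimable at rate $n^{-1/2}$ \cite{BBM}. That rate is not uniform, because nearby jumps can almost cancel. The same effect makes the minimax exponent for finite mixtures depend on the number of components \cite{HK}.

The use of higher moments comes from deconvolution with repeated measurements \cite{Kotlarski} and from multi-reference alignment. A signal whose Fourier transform does not vanish can be recovered from its bispectrum \cite{BBMZS}, or from two moments when the law of the shifts is aperiodic \cite{Abbe}. For band-limited signals with vanishing coefficients, the number of moments needed can grow with the bandwidth \cite{BNR}. Sparse signals on a grid are treated in \cite{GR} when their support is collision-free or generic. The closest work on functions is \cite{ALSS}, which derives upper bounds from second moments under assumptions on the decay and the zeros of the Fourier transform. See also \cite{LSSY} for the bispectrum. We know of no uniform rate for signals whose singularities may collide or be arbitrarily faint.

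Our main result is that, for such intensities, the degree of ill-posedness saturates. Consider bounded piecewise polynomial intensities with at most $k\ge3m+4$ knots, whose derivatives of order less than $m$ are continuous and whose derivatives are bounded between the knots. Thus $m=0$ allows jumps and $m=1$ allows kinks. Put
\begin{equation}\label{eq:alpha}
\alpha(\nu)=\frac{2m+1}{2m+1+2\nu},\qquad \nu_0=2,\qquad \nu_m=2m+\tfrac32\quad(m\ge1).
\end{equation}
If the coefficients of $g$ are of order $|j|^{-\nu}$, we prove that the minimax exponent is $\alpha(\min(\nu,\nu_m))$. For $\nu<\nu_m$ our bounds differ by a logarithm. For $\nu\ge\nu_m$ they match up to constants, and the rate is
$$
n^{-1/5}\quad(m=0),\qquad n^{-\frac{2m+1}{6m+4}}\quad(m\ge1).
$$
These two rates also hold for Gaussian shifts. The constants depend on $k$ and $g$, but the exponents do not. In contrast, no estimator based on the pooled counts beats $n^{-\alpha(\nu)}$ when $k\ge m+\nu+2$. For $\nu>\nu_m$ and such $k$, the estimators of \cite{BGKM} therefore lose a power of $n$ on these classes, however they are tuned. When the decay is polynomial, the same results hold for piecewise smooth intensities under the smoothness condition \eqref{eq:s} below.

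The exponent $1/5$ has a simple interpretation. An oscillating step of width $h$ is almost invisible in the pooled counts. However, it affects about $nh^2$ of the $nh$ pairs of points that lie in the same trajectory at distance $O(h)$. These pairs locate it with precision $(nh^3)^{-1/2}$, which equals $h$ when $h=n^{-1/5}$. The difficulty is to show that no arrangement of jumps, on any number of scales, is harder than this one.

Section \ref{sec:mom} introduces the empirical moments and the classes of intensities. Section \ref{sec:up} constructs the estimator and proves the upper bound. Section \ref{sec:low} contains the lower bounds.

\section{Moment estimation}\label{sec:mom}

\subsection{Inverse problem formulation}

Write $e(x)=e^{2\pi\ii x}$, $\theta_j=\int_\T\lambda(x)e(-jx)dx$ and $\gamma_j=\E\, e(-j\tau_1)$. We use the two halves of the assumption of \cite{BGKM} separately. In both, $\nu>0$.

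\begin{ass}\label{ass:lo}
There is $c>0$ such that $|\gamma_j|\ge c|j|^{-\nu}$ for all $j\neq0$.
\end{ass}
\begin{ass}\label{ass:hi}
There is $C>0$ such that $|\gamma_j|\le C|j|^{-\nu}$ for all $j\neq0$.
\end{ass}

For $\bj=(j_1,\dots,j_r)\in\Z^r$ let
$$
y_\bj=\frac1n\sum_{i=1}^n\ \sum_{x_1,\dots,x_r\in N^i\ \text{distinct}}e(-j_1x_1-\dots-j_rx_r).
$$
Conditioning on the shifts gives
\begin{equation}\label{eq:mom}
\E\, y_\bj=\gamma_{j_1+\dots+j_r}\,\theta_{j_1}\cdots\theta_{j_r}.
\end{equation}
For $r=1$ this is the deconvolution problem of \cite{BGKM}. For $r\ge2$, the sum $j_1+\dots+j_r$ can stay bounded while the frequencies are large. The corresponding products are then observed with no ill-posedness. Throughout, $\delta=\sqrt{\log n/n}$.

\begin{lemma}\label{lem:dev}
Let $0\le\lambda\le A$ and $r\le3$. Let $Z=\sum_\bj w_\bj(y_\bj-\E y_\bj)$ be a finite sum with non-random weights such that $\sum|w_\bj|^2\le1$. Then $\E|Z|^2\le C(A)/n$. If the sum has at most $n/(\log n)^7$ terms, then for every $a>0$ we have $\mathbb P(|Z|>C(A,a)\delta)\le n^{-a}$ for $n\ge n_0(A,a)$.
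\end{lemma}

\begin{proof}
Let $\phi(x)=\sum w_\bj e(-\bj\cdot x)$, so that $\|\phi\|_2\le1$. Let $Y$ be the sum of $\phi$ over the $r$-tuples of distinct points of $N^1$. The number $\mathsf n$ of points of $N^1$ is Poisson with mean $\theta_0\le A$, and we may assume $\theta_0>0$. Given $\mathsf n$ and $\tau_1$, the points are i.i.d.\ with density at most $A/\theta_0$. By the Cauchy--Schwarz inequality,
$$
\E|Y|^2\le(A/\theta_0)^r\,\E\big[\mathsf n^2(\mathsf n-1)^2\cdots(\mathsf n-r+1)^2\big]\le C(A).
$$
This proves the first claim. The probability that $\mathsf n>\log n$ is smaller than any power of $1/n$. Hence we may replace $Y$ by $Y\mathbf 1_{\{\mathsf n\le\log n\}}$, which changes its mean by $O(1/n)$. The new variable is bounded by $(\log n)^3\|\phi\|_\infty\le1/\delta$, and Bernstein's inequality gives the second claim.
\end{proof}

\subsection{Piecewise smooth intensities}

Fix integers $k\ge1$ and $0\le m<s$, and a real $A>0$. Let $\cP$ be the class of functions $\lambda\ge0$ on $\T$ with the following two properties:
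\begin{itemize}
\item outside a set of at most $k$ knots, which depends on $\lambda$, the function $\lambda$ is of class $C^s$ and $|\lambda^{(r)}|\le A$ for $0\le r\le s$;
\item if $m\ge1$, then $\lambda\in C^{m-1}(\T)$.
\end{itemize}
Let $\cS\subset\cP$ be the subclass of piecewise polynomials, for which $\lambda^{(s)}=0$ outside the knots. For $m=0$ and $s=1$, $\cS$ consists of all step functions with values in $[0,A]$ and at most $k$ jumps.

Let $[f]_x$ denote the jump of $f$ at $x$. Integrating by parts $s$ times gives, for $j\ne0$,
\begin{equation}\label{eq:ibp}
\theta_j=\sum_{x\ \mathrm{knot}}\ \sum_{r=m}^{s-1}\frac{[\lambda^{(r)}]_x\,e(-jx)}{(2\pi\ii j)^{r+1}}+\frac1{(2\pi\ii j)^s}\int_\T\lambda^{(s)}(x)e(-jx)dx .
\end{equation}
In particular $|\theta_j|\le C|j|^{-m-1}$ on $\cP$. From now on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $k,m,s,A,\nu$ and $g$. In statements about exponential polynomials they depend only on the order and on the parameters indicated.

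\section{Non-linear estimation from three moments}\label{sec:up}

\subsection{Exponential polynomials}

An exponential polynomial is a sequence $P(j)=\sum_xp_x(j)e(jx)$, $j\in\Z$, where the $p_x$ are non-zero polynomials and $x$ runs over a finite subset of $\T$. The points $x$ are its \emph{nodes}, and $1+\deg p_x$ is the multiplicity of $x$. The \emph{order} of $P$ is the sum of the multiplicities, and $\cE_D$ is the set of exponential polynomials of order at most $D$. The order of a sum is at most the sum of the orders, and the order of a product is at most their product. For an interval $J$ of integers, put $\|P\|_J=\max_{j\in J}|P(j)|$.

We use the Tur\'an--Nazarov inequality \cite{Nazarov}. If $y(\xi)=\sum_{a=1}^Dc_ae^{\ii\mu_a\xi}$ with real $\mu_a$, and $F$ is a subset of positive measure of a real interval $I$, then
\begin{equation}\label{eq:TN}
\sup_I|y|\le(C_*|I|/|F|)^{D-1}\sup_F|y|,
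\end{equation}
where $C_*$ is absolute. Discrete versions appear in \cite{FY} and are applied to Fourier reconstruction in \cite{BSY}. We need the following one.

\begin{lemma}\label{lem:TN}
Let $P\in\cE_D$ and $P^*(j)=\max_{0\le\ell<D}|P(j+\ell)|$. Let $J$ be an interval of integers and $0<\eta\le1$.
\begin{itemize}
\item[(a)] If $E\subset J$ and $|E|\ge\eta|J|$, then $\|P\|_J\le C(\eta)\max_EP^*$. Hence $P^*\ge\|P\|_J/C(\eta)$ at all but fewer than $\eta|J|$ points of $J$.
\item[(b)] If $I\subset J$ is an interval and $|I|\ge\max(D,\eta|J|)$, then $\|P\|_J\le C(\eta)\|P\|_I$.
\item[(c)] We have $|P(j)|\ge c\|P\|_J$ for at least $c|J|$ points $j\in J$.
\item[(d)] If $F\in\cE_{D'}$, then $\|P\|_J\|F\|_J\le C(D')\max_{j\in J}P^*(j)|F(j)|$.
\end{itemize}
\end{lemma}

\begin{proof}
The nodes miss an open arc of length $1/D$. After multiplying $P$ by some $e(jx)$, we may assume that they lie in $[0,1-1/D]$. Then $P$ is the restriction to $\Z$ of a solution $y$ of $\prod_{a=1}^D(\frac d{d\xi}-2\pi\ii x_a)y=0$, with all $x_a$ in this interval. Distinct $x_a$ give distinct $e(x_a)$, so a solution that vanishes at $0,\dots,D-1$ is zero. By compactness of the set of $(x_a)$ and of normalized initial data, and by translation, $\sup_{[j,j+1]}|y|\le CP^*(j)$ for all $j$. Inequality \eqref{eq:TN} extends to $y$, since solutions depend continuously on $(x_a)$. Applying it to $E+[0,1]\subset J+[0,1]$ proves (a).

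For (b), apply (a) to the set of $j\in I$ such that $j+D-1\in I$, which has at least $|I|/D$ elements. Part (c) is trivial if $|J|<D$. Otherwise, (a) gives at least $|J|/(2D)$ windows $\{j,\dots,j+D-1\}\subset J$ on which $|P|$ reaches $c\|P\|_J$, and each point lies in at most $D$ windows. For (d), apply (a) on the set where $|F|\ge c\|F\|_J$, which is large by (c).
\end{proof}

\subsection{A two-step estimator}

We estimate the $\theta_j$ one dyadic band at a time. Put $d=ks$ and $L=5d$. Let $K$ be a power of two with $L\le K\le n$, let $J=\{K,\dots,2K-1\}$, and write $\|\cdot\|$ for $\|\cdot\|_J$.

Set $\vartheta_j=(j/K)^s\theta_j$. By \eqref{eq:ibp}, for $j\ge1$ the sequence $\vartheta$ is the sum of an element of $\{P\in\cE_d:\|P\|\le C_0K^{-m-1}\}$ and a remainder. The remainder has $\ell^2$ norm at most $AK^{-s}$, and it vanishes if $\lambda\in\cS$. Let $\cN$ be a subset of this ball that is $1/n$-dense for the uniform norm on $[K,5K]$.

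We can take $|\cN|\le n^C$. Indeed, list the nodes of $P$ as $x_1,\dots,x_d$, with multiplicities and arbitrary padding. Put $P_0=P$ and $P_a(j)=P_{a-1}(j+1)-e(x_a)P_{a-1}(j)$, so that $P_d=0$. Solving these recursions shows that the values of $P$ on $[K,5K]$ are $CK^{2d}$-Lipschitz functions of the bounded parameters $(x_a,P_{a-1}(K))_{a\le d}$.

Thus there is $P_*\in\cN$ such that
\begin{equation}\label{eq:rho}
\Big(\frac1K\sum_{j=K}^{5K}|\vartheta_j-P_*(j)|^2\Big)^{1/2}\le\rho:=
\begin{cases}3/n&\text{for the class }\cS,\\ 3/n+AK^{-s-1/2}&\text{for the class }\cP.\end{cases}
\end{equation}

For a sequence $v$, define the arrays
$$
M_1(v)=(v_j)_{j\in J},\qquad M_2(v)=(v_{j+\ell}\,\overline{v_{j+\ell'}})_{j\in J,\ 0\le\ell,\ell'<L},\qquad M_3(v)=(v_iv_j\,\overline{v_{i+j+\ell}})_{i,j\in J,\ |\ell|<L}.
$$
By \eqref{eq:mom}, dividing the $y_\bj$ by $\gamma_{j_1+\dots+j_r}$ and multiplying by the weights $(|j_a|/K)^s$ gives an unbiased estimator of $M_r(\vartheta)$. For $r=2,3$ this involves only the $\gamma_\ell$ with $|\ell|<L$. Let $\hat M_r$ and $\hat M_r'$ be these estimators computed from the first and the second half of the sample.

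Let $\Delta_r(P,Q)$ be the largest modulus of an entry of $M_r(P)-M_r(Q)$. For an array $a$ indexed like $M_r$, put $|a|_r=\max_w|\mean(a\bar w)|$. Here the mean is over the entries, and $w$ ranges over the arrays $(M_r(P)-M_r(Q))/\Delta_r(P,Q)$ with $P,Q\in\cN$ and $\Delta_r(P,Q)>0$.

\paragraph{First step.} For a large constant $\kappa$, let
$$
\cC=\Big\{Q\in\cN:\ |\hat M_r-M_r(Q)|_r\le\kappa\big(\delta K^{-(r-1)/2}+\rho(\|Q\|+\rho)^{r-1}\big)\ \text{ for }r=2,3\Big\}.
$$
The \emph{pilot} is the first element of $\cC$ in a fixed ordering of $\cN$. If $\cC$ is empty or the pilot is zero, set $\hat Q=0$.

\paragraph{Second step.} This step removes the logarithm contained in $\delta$. To each $P\in\cE_d$ with $\|P\|=1$ we attach two seminorms. The first is
$$
[a]_3=\big|\mean\big(a\,\overline{M_3(P)}\big)\big| .
$$
For the second, let $X_p$ be the set of sums of $p$ terms, each equal to $0$ or to plus or minus a node of $P$. Let $X=X_{8d+3}$, and define
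\begin{equation}\label{eq:semi}
\langle F\rangle_x=\frac1{|J|^2}\sum_{u\in J}\Big|\sum_{j\in J,\,j\le u}e(-jx)F(j)\Big|,\qquad
[a]_2=\sum_{x\in X}\ \sum_{0\le\ell,\ell'<L}\langle G_{\ell\ell'}a\rangle_x ,
\end{equation}
where $G_{\ell\ell'}a(j)=P(j)\,a_{j,\ell,\ell'}-P(j+\ell)\,a_{j,0,\ell'}$. Take the seminorms attached to the normalized pilot, and let $\hat Q$ minimize $[\hat M_r'-M_r(Q)]_r$ over $Q\in\cC$. We call this the \emph{phase rule} if $r=3$ and the \emph{position rule} if $r=2$.

\paragraph{Choice of the bands.} For the class $\cS$, let $K_0$ be the least power of two with $K_0\ge L$. For $\cP$, require in addition that $K_0\ge n^{1/(2s+2\nu-1)}$. Let $K_1$ be the largest power of two with $K_1\le n^{1/(2m+1+2\nu_m)}$. In the bands $K_0\le K<K_1$, use the position rule if $m=0$ and $K>K_1/\log n$, and the phase rule otherwise. Set
$$
\hat\theta_j=y_j/\gamma_j\quad(0\le j<K_0),\qquad\hat\theta_j=(K/j)^s\hat Q(j)\quad(j\in J,\ K_0\le K<K_1),
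$$
and $\hat\theta_j=0$ for the remaining $j>0$. Finally, let $\hat\theta_{-j}=\overline{\hat\theta_j}$ and $\hat\lambda_n(x)=\sum_j\hat\theta_je(jx)$.

For the class $\cP$ with $\nu<\nu_m$ we use a simpler \emph{first-order rule} instead. There, $K_1$ is the largest power of two with $K_1\le(n/\log n)^{1/(2m+1+2\nu)}$, and $\hat Q$ minimizes $|\hat M_1-M_1(Q)|_1$ over $\cN$.

\begin{theo}\label{th:up}
Let $\alpha$ and $\nu_m$ be given by \eqref{eq:alpha}. The following bounds hold for all large $n$.
\begin{itemize}
\item[(i)] If $\gamma_j\neq0$ for $|j|\le10ks$, then $\ \sup_{\lambda\in\cS}\E\|\hat\lambda_n-\lambda\|_2^2\le Cn^{-\alpha(\nu_m)}$.
\item[(ii)] Suppose that Assumption \ref{ass:lo} holds and that
\begin{equation}\label{eq:s}
s\ge1+\frac{(2m+1)(2\nu+1)}{4\min(\nu,\nu_m)} .
\end{equation}
Then $\sup_{\lambda\in\cP}\E\|\hat\lambda_n-\lambda\|_2^2$ is at most $Cn^{-\alpha(\nu_m)}$ if $\nu\ge\nu_m$, and at most $C(\log n/n)^{\alpha(\nu)}$ if $\nu<\nu_m$.
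\end{itemize}
\end{theo}

Part (i) uses only finitely many Fourier coefficients of $g$ and makes no assumption on their decay. The estimator depends on the parameters of the class and searches a net exhaustively. We claim neither adaptivity nor practical efficiency.

\subsection{Proof of the upper bound}

The proof rests on two deterministic results, Propositions \ref{prop:phase} and \ref{prop:pos}, which are proved in Section \ref{sec:tech}.

\subsubsection{Proof of Theorem \ref{th:up}}

\noindent\underline{Reduction to one band.} The discarded coefficients contribute $O(K_1^{-2m-1})$, which has the required order. The frequencies $|j|<K_0$ contribute $O(1/n)$ in case (i) and $O(K_0^{2\nu+1}/n)$ in case (ii), by Lemma \ref{lem:dev}. Condition \eqref{eq:s} implies that $s\ge2$ and that
\begin{equation}\label{eq:K0}
K_0^{2\nu+1}/n+K_0^{2-2s}\le Cn^{-\frac{2s-2}{2s+2\nu-1}}\le Cn^{-\alpha(\min(\nu,\nu_m))}.
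\end{equation}
The band $J$ contributes at most $2K\|\hat Q-P_*\|^2+2K\rho^2$. This quantity is always bounded and there are $O(\log n)$ bands, so we may ignore an event of probability $O(n^{-2})$ in each band.

We record three facts. First, Lemma \ref{lem:TN}(c), applied in each variable in turn, gives
\begin{equation}\label{eq:flat}
\mean|M_r(P)-M_r(Q)|^2\ge c\,\Delta_r(P,Q)^2\qquad(P,Q\in\cE_d).
\end{equation}
Hence $|M_r(P)-M_r(Q)|_r\ge c\Delta_r(P,Q)$ for $P,Q\in\cN$. Second, by \eqref{eq:rho}, Lemma \ref{lem:TN}(b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
\mean|M_r(\vartheta)-M_r(P_*)|\le C\rho(\|P_*\|+\rho)^{r-1}.
\end{equation}
Both $|a|_r$ and $[a]_r$ are at most $C\mean|a|$. Third, Lemma \ref{lem:dev} and a union bound over $\cN^2$ show that, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:noise}
|\hat M_1-M_1(\vartheta)|_1\le C\delta K^{\nu-1/2},\qquad |\hat M_r-M_r(\vartheta)|_r\le C\delta K^{-(r-1)/2}\quad(r=2,3).
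\end{equation}
The first bound is claimed only for the first-order rule, where $K\le n^{1/(1+2\nu)}$. The others are claimed only for the two-step estimator, where $K\le n^{1/5}$. In both cases the number of terms is admissible in Lemma \ref{lem:dev}.

\medskip\noindent\underline{First-order rule.} These three facts give $\|\hat Q-P_*\|\le C(\delta K^{\nu-1/2}+\rho)$. The bands therefore contribute $O(K_1^{2\nu}\delta^2+K_0^{-2s}+1/n)$. With \eqref{eq:K0}, this proves (ii) for $\nu<\nu_m$.

\medskip\noindent\underline{Properties of $\cC$.} We turn to the two-step estimator and condition on the first half of the sample. By \eqref{eq:bias} and \eqref{eq:noise}, we may assume that $P_*\in\cC$ if $\kappa$ is large. Let $P$ be the pilot and $b=\|P\|$. By \eqref{eq:flat}, every $Q\in\cC$ satisfies
\begin{equation}\label{eq:C}
\Delta_r(P,Q)\le C\big(\delta K^{-(r-1)/2}+\rho(b+\|Q\|+\rho)^{r-1}\big),\qquad r=2,3.
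\end{equation}
If $b>0$, put $Z_r=[\hat M_r'-M_r(\vartheta)]_r$. The definition of $\hat Q$ and \eqref{eq:bias} give the first inequality below, for the rule in use. Lemma \ref{lem:dev} and Minkowski's inequality give the second:
\begin{equation}\label{eq:basic}
[M_r(\hat Q)-M_r(P_*)]_r\le2Z_r+C\rho(\|P_*\|+\rho)^{r-1},\qquad\E Z_r^2\le\frac C{nK^{r-1}} .
\end{equation}

\medskip\noindent\underline{Phase rule.} Put $\eta^2=\sqrt K\delta+K^2\rho^2$ and $\sigma^6=1/(nK^2)$. For $Q\in\cC$, let $u=\min_{|\omega|=1}\|Q-\omega P\|$ and $v=b+\|Q\|$, so that $u\le v$. Proposition \ref{prop:phase}(i) and \eqref{eq:C} give $uv\le C(\sqrt K\delta+K\rho v+K\rho^2)$, and therefore $u\le C\eta$.

If $b\le\eta+\sigma$, it follows that $\|\hat Q-P_*\|\le C(\eta+\sigma)$. Otherwise, write $\hat Q=\omega P+O(\eta)$ and $P_*=\omega'P+O(\eta)$ with $|\omega|=|\omega'|=1$. These relations hold on $[K,5K]$ by Lemma \ref{lem:TN}(b). Since $M_3(\omega P)=\omega M_3(P)$,
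$$
M_3(\hat Q)-M_3(P_*)=(\omega-\omega')M_3(P)+O(\eta b^2).
$$
By Proposition \ref{prop:phase}(ii), $[M_3(P)]_3\ge cb^3$. So \eqref{eq:basic} yields $|\omega-\omega'|\,b\le C(\eta+Z_3/\sigma^2)$. In both cases $\E\|\hat Q-P_*\|^2\le C(\eta^2+\sigma^2)$, that is,
\begin{equation}\label{eq:phase}
K\,\E\|\hat Q-P_*\|^2\le C\big(K^{3/2}\delta+(K/n)^{1/3}+K^3\rho^2\big).
\end{equation}

\medskip\noindent\underline{Position rule.} Here $m=0$ and $K^5\le n\le(2K\log n)^5$. We have $\rho\le CK^{-5/2}$, and all elements of $\cN$ have norm $O(1/K)$. Thus \eqref{eq:C} gives
$$
\Delta_2(P,Q)\le CK^{-3}\sqrt{\log n},\qquad\Delta_3(P,Q)\le CK^{-7/2}\sqrt{\log n}\qquad(Q\in\cC).
$$
Now put $\sigma^4=K/n$, so that $\sigma\ge cK^{-1}(\log n)^{-5/4}$. For large $n$, every $Q\in\cC$ satisfies $\|Q\|^2\le b^2+\Delta_2(P,Q)\le b^2+\sigma^2$.

If $b\le\sigma$, then $\|\hat Q-P_*\|\le C\sigma$. If $b>\sigma$, then for large $n$ Proposition \ref{prop:pos} applies to $P/b$, $\hat Q/b$ and $P_*/b$, with $\epsilon=K^{-0.9}$ and $\beta=K^{-0.4}$. Together with \eqref{eq:basic}, it gives
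$$
\|\hat Q-P_*\|\le\frac{CK}b\,[M_2(\hat Q)-M_2(P_*)]_2+CbK^{-0.3}\le C\Big(\frac{KZ_2}\sigma+K\rho+K^{-1.3}\Big).
$$
The last two terms are $O(\sigma)$, and $K^2\E Z_2^2\le C\sigma^4$. In both cases,
\begin{equation}\label{eq:position}
K\,\E\|\hat Q-P_*\|^2\le CK\sigma^2=CK^{3/2}n^{-1/2}.
\end{equation}

\medskip\noindent\underline{Summation.} The terms $K^3\rho^2$ sum to $O(1/n)$ in case (i) and to $O(1/n+K_0^{2-2s})$ in case (ii), which is covered by \eqref{eq:K0}.

Let $m=0$. The bounds \eqref{eq:position} sum to $O(K_1^{3/2}n^{-1/2})=O(n^{-1/5})$. So do the terms $K^{3/2}\delta$ in \eqref{eq:phase}, since the phase rule is used only for $K\le K_1/\log n$. The remaining terms sum to $O(n^{-4/15})$.

Let $m\ge1$. Then $K_1\le n^{1/(6m+4)}$, and the first two terms of \eqref{eq:phase} sum to
$$
O\Big(n^{-\frac{3m+1/2}{6m+4}}\sqrt{\log n}+n^{-\frac{2m+1}{6m+4}}\Big)=O\big(n^{-\frac{2m+1}{6m+4}}\big).
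$$
This proves the theorem. \hfill$\square$

\subsubsection{Technical results}\label{sec:tech}

The first lemma isolates a cluster of nodes. In it and in Proposition \ref{prop:W}, $J$ is an arbitrary interval of integers, and $\langle\cdot\rangle_x$ is defined as in \eqref{eq:semi}.

\begin{lemma}\label{lem:cluster}
For all $D$ and $R\ge1$ there are constants $R'=R'(D,R)>2R$ and $c,C>0$ with the following property. Let $T\ge1$, $|J|\ge R'T$ and $x\in\T$. Let $F=F_1+F_2\in\cE_D$, where the nodes of $F_1$ are within $R/|J|$ of $x$ and those of $F_2$ are at distance at least $1/T$ from $x$. Then:
\begin{itemize}
\item[(a)] there is an interval $I$ with $|I|\ge c|J|$ such that, for each $j\in I$, the integers of $[j,j+DT]$ lie in $J$, and $|F|\ge c\|F_1\|_J$ at one of them;
\item[(b)] $\|F_1\|_J\le C\langle F\rangle_x\le C\|F\|_J$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $x=0$ and $J=\{0,\dots,|J|-1\}$. Then $F_1(j)=y(j/|J|)$, where $y$ solves an equation $\prod_a(\frac d{d\xi}-\ii\mu_a)y=0$ of order at most $D$ with $|\mu_a|\le2\pi R$. Let $M=\sup_{[0,1]}|y|\ge\|F_1\|_J$. By compactness, $\sup_{[0,1]}|y'|\le C_1M$ with $C_1=C_1(D,R)\ge1$. So there is $\omega$ of modulus one such that $\re(\omega y)\ge M/2$ on a subinterval of $[0,1]$ of length $1/(2C_1)$. Let $I$ be the set of integers $j$ for which $[j,j+DT+1]/|J|$ lies in this subinterval. If $R'$ is large, then $|I|\ge\max(2,c|J|)$.

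For a node $z$ of $F_2$, at distance $|z|$ from $0$, let $u_z=\lfloor1/(2|z|)\rfloor\le T$. Then $u_z|z|\in[1/4,1/2]$, so $|1-e(u_zz)|\ge1$. Let $S$ be the shift $SF(j)=F(j+1)$. The operator $\prod_z(S^{u_z}-e(u_zz))$, with nodes repeated according to multiplicity, annihilates $F_2$. After multiplication by a constant of modulus one, it takes the form $\sum_{0\le\ell\le DT}a_\ell S^\ell$, where $\sum|a_\ell|\le2^D$ and $\sum a_\ell\in\omega\cdot[1,\infty)$. For $j\in I$ and $R'$ large,
$$
\re\sum_\ell a_\ell F(j+\ell)=\re\sum_\ell a_\ell F_1(j+\ell)\ge\frac M2-2^DC_1M\frac{DT}{|J|}\ge\frac M4 .
$$
This proves (a).

Next let $\Sigma(u)=\sum_{j=0}^uF(j)$ and $\Phi(u)=\re\sum_\ell a_\ell\Sigma(u+\ell)$. On $I$, the function $\Phi$ increases by at least $M/4$ at each step. Hence $cM|I|^2\le\sum_I|\Phi|\le2^D\sum_J|\Sigma|$. This is the first inequality in (b), and the second is immediate.
\end{proof}

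For two sequences, put $W_{P,Q}(i,j)=P(i)Q(j)-P(j)Q(i)$. The next inequality is the heart of the upper bound. If $|P|$ were constant, it would follow by summing the increments of $Q/P$. In general $P$ comes close to zero many times, and we cross these places one scale at a time.

\begin{proposition}\label{prop:W}
Let $P$ and $Q$ be exponential polynomials whose orders sum to at most $D$, and let $|J|\ge D$. Then
$$
\max_{i,j\in J}|W_{P,Q}(i,j)|\le C(D)\,|J|\max_{i,j\in J,\ |i-j|<D}|W_{P,Q}(i,j)| .
$$
\end{proposition}

\begin{proof}
Write $W=W_{P,Q}$, and let $w(T)=\max\{|W(i,j)|:i,j\in J,\ |i-j|<T\}$. In each variable $W$ belongs to $\cE_D$, so two applications of Lemma \ref{lem:TN}(b) give
\begin{equation}\label{eq:double}
w(RT)\le C(R)\,w(T)\qquad(T\ge D,\ R\ge1).
\end{equation}
We claim that
\begin{equation}\label{eq:free}
w(T')\le C\,(T'/T)\,w(T)
\end{equation}
whenever $D\le T\le T'\le|J|$ are integers and no distance between nodes of $P$ lies in $(1/T',1/T)$.

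The claim implies the proposition. Insert between $D$ and $|J|$ those integers $\lfloor1/\zeta\rfloor$ and $\lceil1/\zeta\rceil$ that fall in this range, where $\zeta$ runs over the positive distances between nodes of $P$. We obtain an increasing list of at most $D^2+2$ integers. Two consecutive terms either differ by one, and \eqref{eq:double} applies, or satisfy the hypothesis of \eqref{eq:free}. Multiplying these inequalities gives $w(|J|)\le C|J|w(D)$.

To prove \eqref{eq:free}, we may assume by \eqref{eq:double} that $T'\ge R'(D,1)T$. Let $J'\subset J$ be an interval of $T'$ integers. We may assume that $M=\|P\|_{J'}>0$. Since $2/T'<1/T$, being at distance at most $1/T'$ is an equivalence relation on the nodes of $P$. The part of $P$ carried by one of the classes has norm at least $M/D$ on $J'$.

Apply Lemma \ref{lem:cluster}(a) to this class, and let $U=DT+1$. We obtain consecutive blocks $I_1,\dots,I_p\subset J'$ of $U$ integers each, with $p\le T'/T$, whose union $I'$ has at least $cT'$ elements. Each block $I_a$ contains a point $j_a$ with $|P(j_a)|\ge cM$. Put $z_a=Q(j_a)/P(j_a)$. Then
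$$
|z_{a+1}-z_a|=\frac{|W(j_a,j_{a+1})|}{|P(j_a)P(j_{a+1})|}\le\frac{Cw(2U)}{M^2},\qquad
\|Q-z_aP\|_{I_a}=\frac{\|W(j_a,\cdot)\|_{I_a}}{|P(j_a)|}\le\frac{Cw(2U)}M .
$$
Summing the increments and using \eqref{eq:double}, we get $\|Q-z_1P\|_{I'}\le C(T'/T)w(T)/M$. By Lemma \ref{lem:TN}(b), the same bound holds on $J'$. Finally, $W=W_{P,Q-z_1P}$, so $|W|\le2M\|Q-z_1P\|_{J'}$ on $J'\times J'$. This proves \eqref{eq:free}.
\end{proof}

We return to the band $J=\{K,\dots,2K-1\}$, with $K\ge L=5d$.

\begin{proposition}\label{prop:phase}
For all $P,Q\in\cE_d$,
\begin{itemize}
\item[(i)] $(\|P\|+\|Q\|)\min_{|\omega|=1}\|Q-\omega P\|\le CK\Delta_2(P,Q)$;
\item[(ii)] $\mean|M_3(P)|^2\ge c\|P\|^6$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $H(i,j)=P(i)\overline{P(j)}-Q(i)\overline{Q(j)}$. Expanding both sides shows that $|W_{P,Q}(i,j)|^2=|H(i,j)|^2-H(i,i)H(j,j)$. Hence
\begin{equation}\label{eq:WH}
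|W_{P,Q}(j,j+\ell)|\le\sqrt2\,\Delta_2(P,Q)\qquad(j\in J,\ 0\le\ell<L).
\end{equation}
For (i), we may assume by symmetry that $\|P\|\ge\|Q\|$ and $\|P\|>0$. Choose $i\in J$ with $|P(i)|=\|P\|$, and let $z=Q(i)/P(i)$. Proposition \ref{prop:W} gives $\|P\|\,\|Q-zP\|=\|W_{P,Q}(i,\cdot)\|\le CK\Delta_2(P,Q)$. Moreover, $0\le(1-|z|)\|P\|^2\le H(i,i)\le\Delta_2(P,Q)$. Replacing $z$ by a nearest point of the unit circle proves (i).

For (ii), choose $i$ in the same way. By Lemma \ref{lem:TN}(b), $\|P(i+\cdot)\|\ge c\|P\|$. By Lemma \ref{lem:TN}(d), there are $j\in J$ and $0\le\ell<d$ with $|P(j)P(i+j+\ell)|\ge c\|P\|^2$. So one entry of $M_3(P)$ has modulus at least $c\|P\|^3$. Now apply \eqref{eq:flat} with $Q=0$.
\end{proof}

In the last two statements, $P\in\cE_d$ satisfies $\|P\|=1$, and $1/K\le\epsilon\le\beta\le c_0$ for a small enough constant $c_0=c_0(d)$. In particular, $K$ is large. We call $Q\in\cE_d$ a \emph{neighbour} of $P$ if $\Delta_2(P,Q)\le\epsilon$ and $\Delta_3(P,Q)\le\beta$.

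The next lemma says that a neighbour of $P$ is close to a modulation of $P$, which corresponds to a shift of the intensity. Its proof adapts the self-correction argument of \cite{BLR} and the doubling argument of \cite{Hyers}.

\begin{lemma}\label{lem:shape}
Every neighbour of $P$ can be written as $Q(j)=e(tj)(P(j)+V(j))$, with $|t|\le C\epsilon$ and $|V|\le C\beta$ on $[0,10K]$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:TN}(b), applied in each variable, the assumed bounds and \eqref{eq:WH} hold up to constants when $i$ and $j$ range over $[0,10K]$. In particular $P$ and $Q$ are bounded there.

Call $j\in[0,4K]$ \emph{good} if there is $j'\in[j,j+d)$ with $|P(j')|\ge c$. By Lemma \ref{lem:TN}(a), we can fix $c$ so that fewer than $K/5$ integers of $[0,4K]$ are not good. Consequently,
\begin{equation}\label{eq:four}
\text{for any integers $v_1,\dots,v_4\in[0,3K]$, some $j\in[0,K]$ makes all the $j+v_a$ good.}
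\end{equation}

For good $j$ we have $|Q(j')|^2=|P(j')|^2+O(\epsilon)$, so $Q(j')=\omega_jP(j')+O(\epsilon)$ for some $\omega_j$ of modulus one. Proposition \ref{prop:W}, applied on a short interval containing $j'$ and $l$, gives
\begin{equation}\label{eq:loc}
Q(l)=\omega_jP(l)+O\big((1+|l-j|)\epsilon\big)\qquad(0\le l\le5K).
\end{equation}
Hence $\omega_i=\omega_j+O((1+|i-j|)\epsilon)$ for good $i$ and $j$. If $i$, $j$ and $i+j$ are all good, then $|(i+j)'-i'-j'|<2d$, and the bound on $\Delta_3$ gives
\begin{equation}\label{eq:hom}
\omega_i\omega_j=\omega_{i+j}+O(\beta).
\end{equation}

For $0\le u\le K$, choose $i\in[0,2K]$ with $i$ and $i+u$ good, and set $\chi(u)=\omega_{i+u}/\omega_i$. Up to $O(\beta)$, the choice of $i$ does not matter. Indeed, given two choices $i_1$ and $i_2$, take $j\in[0,K]$ such that $j$, $j+u$, $j+u+i_1$ and $j+u+i_2$ are good. Then \eqref{eq:hom} gives $\omega_{i_a+u}\,\omega_j=\omega_{i_a}\omega_{j+u}+O(\beta)$ for $a=1,2$.

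Using \eqref{eq:four} again, we find that $\chi(u)=\omega_u+O(\beta)$ for good $u$. Choosing $i\le K$ with $i$, $i+u$ and $i+u+u'$ good, we also find that
$$
\chi(u+u')=\chi(u)\chi(u')+O(\beta)\qquad(u+u'\le K).
$$
Moreover, $\chi(0)=1$ and $\chi(u)=1+O((1+u)\epsilon)$. So we can write $\chi=e(\varphi)$, where $\varphi(0)=0$ and the increments of $\varphi$ are $O(\beta)$.

The quantity $\varphi(u+u')-\varphi(u)-\varphi(u')$ is within $O(\beta)$ of an integer. It vanishes for $u'=0$ and moves by $O(\beta)$ when $u'$ increases by one. It is therefore $O(\beta)$. Put $t=\varphi(K)/K$ and $\varphi_0(u)=\varphi(u)-tu$. For $u\le K/2$ we have $\varphi_0(K-u)=-\varphi_0(u)+O(\beta)$ and $\varphi_0(2u)=2\varphi_0(u)+O(\beta)$. Thus $2\max|\varphi_0|\le\max|\varphi_0|+O(\beta)$, and $\varphi_0=O(\beta)$.

Let $u_0=\lfloor c_1/\epsilon\rfloor\le K$, where $c_1$ is a small constant. On $[0,u_0]$ we have $|\chi-1|\le1$. Since $\varphi$ has small increments, this forces $|\varphi(u_0)|\le1/6$, and hence $|t|\le C\epsilon$.

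Finally, \eqref{eq:loc} shows that $Q(l)-e(tl)P(l)=O(\beta)$ whenever $j\le l<j+2d$ for some good $j\le K$. Lemma \ref{lem:TN}(a) extends this bound to $[0,10K]$.
\end{proof}

\begin{proposition}\label{prop:pos}
If $Q$ and $Q'$ are neighbours of $P$, and $[\cdot]_2$ is the seminorm attached to $P$, then
$$
\|Q-Q'\|\le CK\big([M_2(Q)-M_2(Q')]_2+\epsilon\beta\big).
$$
\end{proposition}

\begin{proof}
Let $(t,V)$ and $(t',V')$ be given by Lemma \ref{lem:shape}, and put $B=[M_2(Q)-M_2(Q')]_2+\epsilon\beta$. We have $\|Q-Q'\|\le C(K|t-t'|+\beta)$ and $\beta\le K\epsilon\beta\le KB$. It is therefore enough to prove that $|t-t'|\le CB$.

\medskip\noindent\underline{Linearization.} By definition, $G_{\ell\ell'}M_2(Q)(j)=\overline{Q(j+\ell')}\,W_{P,Q}(j,j+\ell)$, and the second factor is $O(\epsilon)$ by \eqref{eq:WH}. Let $\dot P(j)=2\pi\ii jP(j)$. Expanding $e(t\ell)$ gives, for $j\in J$,
$$
e(-tj)\,W_{P,Q}(j,j+\ell)=W_{P,V+t\dot P}(j,j+\ell)+O(\epsilon\beta),\qquad e(tj)\,\overline{Q(j+\ell')}=\overline{P(j+\ell')}+O(\beta).
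$$
For a sequence $U$, write $F_U(j)=\overline{P(j+\ell')}\,W_{P,U}(j,j+\ell)$, which is linear in $U$. Take $U=V-V'+(t-t')\dot P$. The expansions for $Q$ and $Q'$ give $F_U=G_{\ell\ell'}(M_2(Q)-M_2(Q'))+O(\epsilon\beta)$. Therefore
\begin{equation}\label{eq:FU}
\langle F_U\rangle_x\le CB\qquad(x\in X,\ 0\le\ell,\ell'<L).
\end{equation}

\medskip\noindent\underline{Removing the nodes far from $X$.} The sequence $V-V'=e(-t\,\cdot)Q-e(-t'\cdot)Q'$ has order at most $2d$. Let $Y_0$ be its set of nodes, and put $Y=X\cup(Y_0+X_2)$. This set has bounded cardinality. It contains $Y_0$ and the nodes of $F_U\in\cE_{8d^3}$.

Define $R_1=1$ and $R_{a+1}=R'(8d^3,R_a)$. For some $a\le|Y|^2+1$, no distance between points of $Y$ lies in $(R_a/K,R_{a+1}/K)$. Call two points \emph{close} if their distance is at most $R_a/K$. This is an equivalence relation on $Y$, and Lemma \ref{lem:cluster} applies to each class, with $R=R_a$ and $T=K/R_{a+1}$. Its constants depend only on $d$.

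The \emph{level} of $y\in Y_0$ is the least $p\ge1$ such that $y$ is close to a point of $X_p$, and is $\infty$ if there is none. Since $|Y_0|\le2d$, there is $p\in\{1,5,\dots,8d+1\}$ such that no level lies in $(p,p+4]$. Split $V-V'=V_1+V_2$, where $V_1$ carries the nodes of level at most $p$. Put $U_1=V_1+(t-t')\dot P$.

Each node of $F_{U_1}$ is close to a point of $X_{p+2}\subset X$. No node of $F_{V_2}$ is, since otherwise a node of $V_2$ would have level at most $p+4$. So $F_{U_1}$ is exactly the part of $F_U$ carried by the classes that meet $X_{p+2}$. In the same way, $V_1$ is the part of $V-V'$ carried by the classes that meet $X_p$. Apply Lemma \ref{lem:cluster}(b) to each of these classes, with $x\in X$. By \eqref{eq:FU},
$$
\|F_{U_1}\|\le CB\quad(0\le\ell,\ell'<L),\qquad\|V_1\|\le C\|V-V'\|\le C\beta .
$$

\medskip\noindent\underline{Conclusion.} By Lemma \ref{lem:TN}(d), the first bound gives $|W_{P,U_1}(j,j+\ell)|\le CB$ for $j\in J$ and $0\le\ell<L$. The orders of $P$ and $U_1$ sum to at most $5d=L$, so Proposition \ref{prop:W} applies. With $|P(i)|=1$ and $z=U_1(i)/P(i)$, it gives $\|U_1-zP\|\le CKB$. Hence
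$$
|2\pi\ii(t-t')j-z|\,|P(j)|\le CKB+C\beta\le CKB\qquad(j\in J).
$$
By Lemma \ref{lem:TN}(c), $|P|\ge c$ at two points of $J$ that are at least $cK$ apart. Subtracting the values of the affine factor at these two points gives $|t-t'|\le CB$.
\end{proof}

\section{Lower bounds on the minimax risk}\label{sec:low}

\subsection{Main results}

Both results concern $\cS$, and so they also hold for the larger class $\cP$.

\begin{theo}\label{th:low}
Suppose that Assumption \ref{ass:hi} holds and that $k\ge3m+4$. Then $\cR_n(\cS)\ge c\,n^{-\alpha(\min(\nu,\nu_m))}$ for all large $n$.
\end{theo}

\begin{theo}\label{th:pool}
Suppose that Assumption \ref{ass:hi} holds and that $k\ge m+\nu+2$. Let $\tilde\lambda_n$ be an estimator that depends only on the pooled counts $\sum_iN^i$, or only on the trajectories that have at most two points. Then $\sup_{\lambda\in\cS}\E\|\tilde\lambda_n-\lambda\|_2^2\ge c\,n^{-\alpha(\nu)}$ for all large $n$.
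\end{theo}

Theorems \ref{th:up}(i) and \ref{th:low} show that $\cR_n(\cS)$ is of exact order $n^{-\alpha(\nu_m)}$ if $k\ge3m+4$, $\gamma_j=O(|j|^{-\nu_m})$ and $\gamma_j\ne0$ for $|j|\le10ks$. A Gaussian density has non-vanishing coefficients and satisfies Assumption \ref{ass:hi} for every $\nu$. For step intensities with $k\ge4$, its minimax rate is thus $n^{-1/5}$. Theorem \ref{th:pool} with $\nu=k-2$ shows that pooled estimators cannot do better than $n^{-1/(2k-3)}$.

\subsection{Test functions}

For an integer $q\ge1$ and small $h>0$, define
$$
\psi(x)=\sum_{a=0}^{m+q+1}(-1)^a\binom{m+q+1}a(x-a)_+^m,\qquad f(x)=\varepsilon h^m\psi(x/h),
$$
where $x_+^0=\mathbf 1_{\{x\ge0\}}$. The spline $\psi$ has $m+q+2$ knots and is supported on $[0,m+q+1]$, so we may regard $f$ as a function on $\T$. The Fourier transform of $\psi$ is $\hat\psi(\xi)=m!\,(1-e(-\xi))^{m+q+1}/(2\pi\ii\xi)^{m+1}$. In particular $\int f=0$.

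Put $\lambda_f=\frac A2(1+f)$. Fix $\varepsilon>0$ so small that $\|f\|_\infty\le1/2$, that $\|f\|_2^2=ch^{2m+1}$ with $c\le1$, and that $\lambda_{\pm f}$ and their translates belong to $\cS$ whenever $k\ge m+q+2$.

If $0<\mu\le\min(\nu,q)$, then $|\xi|^{-\mu}|\hat\psi(\xi)|\le C\min(1,1/|\xi|)$. Assumption \ref{ass:hi} then gives
\begin{equation}\label{eq:fg}
\|f\star g\|_2^2\le Ch^{2m+2}\sum_{j\neq0}|j|^{-2\mu}|\hat\psi(jh)|^2\le Ch^{2m+1+2\mu}.
\end{equation}

We use Le Cam's two-point bound \cite[Theorem 2.2]{Tsybakov}. If the laws of the data under $\lambda$ and $\lambda'$ have Kullback--Leibler divergence at most $C$, then every estimator has risk at least $e^{-C}\|\lambda-\lambda'\|_2^2/16$ at one of the two.

\subsection{Control of the likelihood ratio}

Let $\mathbb P_f$ be the law of one trajectory under $\lambda_f$, and let $\mathsf m_r(f)(x_1,\dots,x_r)=\E\prod_{a=1}^rf(x_a-\tau_1)$. The next lemma is a Poisson counterpart of the moment expansion in \cite{BNR}.

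\begin{lemma}\label{lem:chi}
If $f$ and $\tilde f$ have mean zero and are bounded by $1/2$, then
$$
\mathrm{KL}(\mathbb P_{\tilde f},\mathbb P_f)\le\chi^2(\mathbb P_{\tilde f},\mathbb P_f)\le e^{A/2}\sum_{r\ge1}\frac{A^r}{r!}\|\mathsf m_r(f)-\mathsf m_r(\tilde f)\|_2^2 .
$$
\end{lemma}

\begin{proof}
The first inequality is standard. Let $\Pi_a$ be the law of the Poisson process with constant intensity $a$. The density of $\mathbb P_f$ with respect to $\Pi_{A/2}$ is $\Lambda_f(N)=\E\prod_{x\in N}(1+f(x-\tau_1))$, and it is at least $2^{-\#N}$. Since $d\Pi_A/d\Pi_{A/2}=e^{-A/2}2^{\#N}$, we get $\chi^2\le e^{A/2}\int(\Lambda_f-\Lambda_{\tilde f})^2d\Pi_A$. The generating functional of the Poisson process gives
$$
\int\Lambda_f\Lambda_{\tilde f}\,d\Pi_A=\E\exp\big(A\langle f(\cdot-\tau_1),\tilde f(\cdot-\tau_2)\rangle\big)=1+\sum_{r\ge1}\frac{A^r}{r!}\langle\mathsf m_r(f),\mathsf m_r(\tilde f)\rangle .
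$$
Expanding the square completes the proof.
\end{proof}

By Parseval's identity,
\begin{equation}\label{eq:b}
\|\mathsf m_r(f)\|_2^2=\sum_{\ell\in\Z}|\gamma_\ell|^2b_{r,\ell},\qquad b_{r,\ell}=\sum_{j_1+\dots+j_r=\ell}|\hat f_{j_1}\cdots\hat f_{j_r}|^2 .
\end{equation}
The $b_{r,\ell}$ are the Fourier coefficients of the $r$-th power of the autocorrelation of $f$. For our test function, this autocorrelation is bounded by $\|f\|_2^2$ and is supported on an arc of length $O(h)$. Hence
\begin{equation}\label{eq:bb}
\sum_\ell b_{r,\ell}\le h^{(2m+1)r},\qquad b_{r,\ell}\le Ch^{(2m+1)r+1},
\end{equation}
with $C$ independent of $r$.

\subsection{Proof of Theorem \ref{th:low}}

Let $\mu=\min(\nu,\nu_m)$, $q=2m+2\ge\mu$ and $h=n^{-1/(2m+1+2\mu)}$. We compare $f$ with a function $\tilde f$ such that $\|f-\tilde f\|_2^2\ge ch^{2m+1}=cn^{-\alpha(\mu)}$. By Lemma \ref{lem:chi} and the two-point bound, it suffices to show that
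$$
\|\mathsf m_r(f)-\mathsf m_r(\tilde f)\|_2^2\le Ch^{2m+1+2\mu}=C/n\qquad\text{for all }r\ge1.
$$
For both choices of $\tilde f$ below, the case $r=1$ follows from \eqref{eq:fg}.

If $m=0$, take $\tilde f=f(\cdot-h)$. On $[0,h)$ we have $f-\tilde f=\varepsilon$, which gives the separation. Since $\mu\le2$, we have $\ell^{2-2\mu}\le\ell^{-2}h^{2\mu-4}$ for $1\le\ell\le1/h$. For $r\ge2$, \eqref{eq:bb} therefore gives
$$
\|\mathsf m_r(f)-\mathsf m_r(\tilde f)\|_2^2=\sum_\ell|\gamma_\ell|^2|1-e(\ell h)|^2b_{r,\ell}\le Ch^r\Big(h^3\sum_{1\le\ell\le1/h}\ell^{2-2\mu}+h^{2\mu}\Big)\le Ch^{2\mu+1}.
$$

If $m\ge1$, take $\tilde f=-f$. The terms with even $r$ vanish. Let $r\ge3$ be odd. If $\mu\ge1$, then $\sum|\gamma_\ell|^2<\infty$, and \eqref{eq:b} and \eqref{eq:bb} give $\|\mathsf m_r(f)\|_2^2\le Ch^{6m+4}\le Ch^{2m+1+2\mu}$. If $\mu<1$, they give $\|\mathsf m_r(f)\|_2^2\le h^{6m+3}\le h^{2m+1+2\mu}$. \hfill$\square$

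\subsection{Proof of Theorem \ref{th:pool}}

Let $q=k-m-2\ge\nu$ and $h=n^{-1/(2m+1+2\nu)}$. Then $\|f\|_2^2=cn^{-\alpha(\nu)}$, and $n\|f\star g\|_2^2\le C$ by \eqref{eq:fg}.

For the pooled counts, compare $\lambda_f$ with the constant intensity $A/2$, and reveal the shifts. Given the shifts, the pooled process is Poisson with intensity $\frac A2\big(n+\sum_if(\cdot-\tau_i)\big)$ or $\frac A2n$. The divergence between Poisson processes with intensities $a_1$ and $a_0$ is at most $\int(a_1-a_0)^2/a_0$. So the divergence between the two joint laws is at most
$$
\frac A{2n}\,\E\Big\|\sum_{i=1}^nf(\cdot-\tau_i)\Big\|_2^2\le\frac A2\big(n\|f\star g\|_2^2+\|f\|_2^2\big)\le C .
$$

For the trajectories with at most two points, compare $\lambda_f$ with $\lambda_{-f}$. The number of points has the same law under both. On $\{\#N\le2\}$ we have $\Lambda_f\ge1/4$ and $\Lambda_f-\Lambda_{-f}=2\sum_{x\in N}f\star g(x)$. So each censored trajectory contributes at most $8A\|f\star g\|_2^2\le C/n$ to the divergence. In both cases the two-point bound gives the result. \hfill$\square$

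\subsection{The smoothness condition}

A condition such as \eqref{eq:s} cannot be avoided for the class $\cP$. Suppose that Assumption \ref{ass:hi} holds, and compare $\lambda_f$ with $\lambda_{-f}$ for $f(x)=\varepsilon K^{-s}\cos(2\pi Kx)$ with $\varepsilon$ small. Only odd $r$ contribute in Lemma \ref{lem:chi}, and for these $b_{r,\ell}=0$ unless $\ell$ is an odd multiple of $K$. The divergence per trajectory is thus $O(K^{-2s-2\nu})$. Taking $K=\lceil n^{1/(2s+2\nu)}\rceil$ gives $\cR_n(\cP)\ge cn^{-s/(s+\nu)}$.

For $m=0$ and coefficients $\gamma_j$ of exact order $|j|^{-\nu}$ with $\nu\ge2$, the rate $n^{-1/5}$ on $\cP$ therefore requires $s\ge\nu/4$. Theorem \ref{th:up} attains it for $s\ge\nu/4+9/8$.

\begin{thebibliography}{99}

\bibitem{Abbe} E.~Abbe, T.~Bendory, W.~Leeb, J.~M. Pereira, N.~Sharon and A.~Singer. Multireference alignment is easier with an aperiodic translation distribution. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

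\bibitem{ALSS} O.~Al-Ghattas, A.~Little, D.~Sanz-Alonso and M.~Sweeney. Functional multi-reference alignment via deconvolution. arXiv:2506.12201, 2025.

\bibitem{BNR} A.~S. Bandeira, P.~Rigollet and J.~Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546, 2017.

\bibitem{BSY} D.~Batenkov, N.~Sarig and Y.~Yomdin. Accuracy of algebraic Fourier reconstruction for shifts of several signals. arXiv:1311.3468, 2013.

\bibitem{BBMZS} T.~Bendory, N.~Boumal, C.~Ma, Z.~Zhao and A.~Singer. Bispectrum inversion with application to multireference alignment. \emph{IEEE Trans. Signal Process.}, 66, 2018.

\bibitem{BG} J.~Bigot and S.~Gadat. A deconvolution approach to estimation of a common shape in a shifted curves model. \emph{Ann. Statist.}, 38:2422--2464, 2010.

\bibitem{BGKM} J.~Bigot, S.~Gadat, T.~Klein and C.~Marteau. Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. \emph{Electron. J. Stat.}, 7:881--931, 2013. arXiv:1105.3625.

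\bibitem{BLR} M.~Blum, M.~Luby and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.}, 47:549--595, 1993.

\bibitem{BBM} L.~Boysen and A.~Munk. Jump estimation in inverse regression. arXiv:0803.2119, 2008.

\bibitem{FY} O.~Friedland and Y.~Yomdin. An observation on Tur\'an--Nazarov inequality. arXiv:1107.0039, 2011.

\bibitem{GR} S.~Ghosh and P.~Rigollet. Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem. arXiv:2106.12996, 2021.

\bibitem{GTZ} A.~Goldenshluger, A.~Tsybakov and A.~Zeevi. Optimal change-point estimation from indirect observations. \emph{Ann. Statist.}, 34:350--372, 2006.

\bibitem{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46:2844--2870, 2018.

\bibitem{Hyers} D.~H. Hyers. On the stability of the linear functional equation. \emph{Proc. Nat. Acad. Sci. USA}, 27:222--224, 1941.

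\bibitem{Kotlarski} I.~Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.}, 20:69--76, 1967.

\bibitem{LSSY} A.~Little, D.~Sanz-Alonso, M.~Sweeney and R.~Yang. Functional multi-target detection via bispectrum inversion. arXiv:2605.31579, 2026.

\bibitem{Nazarov} F.~L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.}, 5:663--717, 1994.

\bibitem{Neumann} M.~H. Neumann. Optimal change-point estimation in inverse problems. \emph{Scand. J. Statist.}, 24:503--521, 1997.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
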